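\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\begin{document}

\begin{frontmatter}

\title{Almost sure convergence of prospect-theoretic Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the on-policy Q-learning scheme of Borkar and Chandak, in which future rewards pass through an increasing and possibly steep valuation map. Its associated differential equation is known to converge from an open dense set of initial conditions. We prove that the random iterates themselves converge almost surely, from every initial condition, to a single equilibrium that is not linearly unstable. This holds whenever the stepsizes satisfy $na(n)\to\beta$ with $\beta$ below a positive threshold depending on the model, and hence for all models if $\beta=0$. No contraction, hyperbolicity or analyticity is assumed. Conversely, for every $\beta\in(0,\infty)$ we construct a model whose iterates oscillate forever with positive probability.
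\end{abstract}

\begin{keyword}
Q-learning; prospect theory; cooperative o.d.e.; asynchronous stochastic approximation; almost sure convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}

An agent described by prospect theory \cite{KT} values outcomes through an S-shaped map. Borkar and Chandak \cite{BC} inserted such a map into Q-learning by applying it to the estimated future return. When the map is steep, the dynamic programming operator is no longer a contraction and may have many fixed points. It does remain monotone. In this work we ask whether monotonicity is enough to make the learning process settle down.

Earlier convergence proofs, such as that of \cite{Shen}, modify the update so as to retain a contraction. The main theorem of \cite{BC} does without one. Using \cite{Hirsch85}, it shows that the associated ordinary differential equation (o.d.e.) converges to an equilibrium from an open dense set of initial conditions. Two obstacles separate this from convergence of the algorithm. First, the iterates might approach the exceptional set. Second, they need not track the o.d.e. Each state-action pair has its own clock, and the speed of that clock depends on the iterates through the $\epsilon$-greedy policy. The synchronization theory of \cite{Borkar98} requires an assumption on the clocks that this feedback does not guarantee.

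The strongest general result we know on the first obstacle is due to Bena\"im and Faure \cite[Corollary 4.6]{BF}, building on \cite{Benaim,Hirsch99}. It treats synchronous cooperative schemes with stepsize $1/n$ and nondegenerate martingale noise. Their limit set is almost surely an ordered arc of equilibria that are not linearly unstable, and it is a single point if the vector field is analytic. This does not cover the present scheme. Even for $a(n)=1/(n\log n)$, where the clocks do synchronize, they differ by an amount of order $1/\log n$, which swamps the noise that has to push the iterates off unstable sets. For asynchronous schemes, Yu, Wan and Sutton \cite{YWS} obtain convergence to a point. They assume, however, that every solution of the o.d.e.\ converges and that the set of equilibria is globally asymptotically stable.

We consider nonincreasing, nonsummable stepsizes for which $na(n)$ has a finite limit $\beta$, and prove the following for the unmodified scheme of \cite{BC}.
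\begin{enumerate}
\item Every model has a threshold $\beta_0>0$ such that, for $\beta\le\beta_0$ and every initial condition, the iterates converge almost surely to a single equilibrium that is not linearly unstable (Theorem \ref{thm:main}). The equilibria need not be isolated.
\item For every $\beta>0$ there is a model with a logistic valuation map in which, with positive probability, the iterates do not even approach the set of equilibria (Theorem \ref{thm:example}).
\end{enumerate}
Thus such a stepsize sequence gives convergence for all models \emph{if and only if} $\beta=0$. The second result applies to the stepsizes and exploration rate used in the simulations of \cite{BC}. It leaves the o.d.e.\ theorem of that paper intact, but shows that cycling of the algorithm cannot be excluded on the basis of that theorem.

Several ingredients are borrowed. We average the Markov noise with the Poisson equation \cite{BMP} and use the contraction of ratios by positive matrices \cite{Birkhoff}. The instability of nontrivial recurrence in cooperative flows comes from \cite{Benaim,Hirsch99}. Excluding a trap by means of a uniform escape probability follows \cite{Pemantle,BF}, and couplings were used for a similar purpose for urns in \cite{HLS}. What we add is a barrier argument that is insensitive to the clocks, and a comparison of two runs in which the large clock errors cancel. One of these runs is pushed upward by a change of measure that preserves the sampling kernel. Regarding the second result, oscillations under visit-count stepsizes have been found for Monte Carlo control with designed exploring starts \cite{OV} and for Q-learning with pooled state-action pairs \cite{Satpathy}. The latter work also uses a joint o.d.e.\ for values and visit frequencies. Our example is tabular and $\epsilon$-greedy, and its operator is monotone.

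Section \ref{sec:background} recalls the scheme and a fact about positive linear systems. Section \ref{sec:iterates} describes the clocks and the limit set of the iterates. Convergence is proved in Section \ref{sec:convergence}, and the oscillating example is built in Section \ref{sec:example}. Section \ref{sec:alt} extends the convergence theorem to the variant in which the current reward is distorted as well.

\textbf{Notation:} We use the max-norm $\|\cdot\|$ and the induced matrix norm, and $\one$ is the vector of ones. Inequalities are componentwise, and $x\ll y$ means strict inequality in every component. The symbols used most often are collected below.
\begin{center}
\begin{tabular}{| c | c |}
\hline
\multicolumn{2}{|c|}{Key Notation}\\
\hline
$Z_n=(X_n,U_n)$ & State and action at time $n$\\
$\nu_n(z)$ & Number of visits to the pair $z$ before time $n$\\
$a(n),\ \beta$ & Stepsizes and the limit of $na(n)$\\
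$t_n,\ \tau_n(z)$ & Sums of the first $n$, resp.\ $\nu_n(z)$, stepsizes\\
$\SA$ & Box containing the iterates\\
$F,\ J$ & Dynamic programming operator and its Jacobian\\
$h,\ \Phi_t$ & The vector field $F(q)-q$ and its flow\\
$\EE$ & Equilibria that are not linearly unstable\\
$\pi_q$ & Stationary law of $\{Z_n\}$ for frozen Q-values $q$\\
$\Omega$ & Set of limit points of $\{Q_n\}$\\
\hline
\end{tabular}
\end{center}

\section{Background}\label{sec:background}

\subsection{The learning scheme}

Let $S$ and $A$ be finite state and action spaces, with $r=|A|\ge2$ and $d=|S\times A|$. A pair $z\in S\times A$ has transition probabilities $p(\cdot|z)$ and reward $k(z)\in[k_{min},k_{max}]$. Fix $\alpha,\epsilon\in(0,1)$, and put $K=k_{max}/(1-\alpha)$ and $\SA=[k_{min},K]^d$.

The scheme starts from any $Z_0$ and any $Q_0\in\SA$. At time $n$, the state $X_{n+1}$ is drawn from $p(\cdot|Z_n)$, and an independent vector $\xi_n\in\R^d$ is drawn with i.i.d.\ components of density $\varphi$. With probability $1-\epsilon$, the action $U_{n+1}$ is the maximizer of $Q_n(X_{n+1},\cdot)-\xi_n(X_{n+1},\cdot)$. Otherwise the agent \emph{explores}, choosing uniformly among the other actions. Only the component $Z_n$ is updated:
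\begin{equation}\label{QL}
Q_{n+1}(Z_n)=Q_n(Z_n)+a\big(\nu_{n+1}(Z_n)\big)\Big(\psi_{Z_n}\big(Q_n(Z_{n+1})-\xi_n(Z_{n+1})\big)-Q_n(Z_n)\Big),
\end{equation}
where $\psi_z(x)=k(z)+\alpha u(x)$ and $u$ is the valuation map. By a \emph{model} we mean all these data other than the stepsizes and the initial condition. The next two conditions are in force throughout.

\begin{condition}\label{cond:model}
The chain on $S$ is irreducible under every stationary policy. The density $\varphi$ is continuously differentiable on $\R$ and vanishes outside $[-c,c]$, where $0<c\le k_{min}$. The map $u:[0,K+c]\to[0,K]$ is continuously differentiable with $u'>0$.
\end{condition}

\begin{condition}\label{cond:step}
The sequence $a(n)\in(0,1]$, $n\ge1$, is nonincreasing, $\sum_na(n)=\infty$, and $na(n)\to\beta\in[0,\infty)$.
\end{condition}

Condition \ref{cond:model} is the setting of \cite{BC}, except that $u$ need not be S-shaped. We extend $u$ to $\R$ with a continuous, bounded and positive derivative.

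Let $\FF_n$ denote the history up to the determination of $Z_n$ and $Q_n$. Let $F_z(q)$ be the conditional mean of the term $\psi_{Z_n}(\cdots)$ in (\ref{QL}) when $Z_n=z$ and $Q_n=q$. Put $h(q)=F(q)-q$ and $J=DF$. Then
\begin{equation}\label{SAform}
Q_{n+1}=Q_n+\Lambda_n\big(h(Q_n)+M_{n+1}\one\big),
\end{equation}
where $\{M_n\}$ is a bounded scalar martingale difference sequence, and $\Lambda_n$ is the diagonal matrix whose only nonzero entry is $a(\nu_{n+1}(Z_n))$, in position $Z_n$. The o.d.e.\ studied in \cite{BC} is $\dot q=h(q)$, and we denote its flow by $\Phi_t$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The iterates and the forward flow stay in $\SA$. The Jacobian $J$ is nonnegative, bounded and Lipschitz on $\R^d$. On $\SA$ it dominates a fixed nonnegative irreducible matrix $J_0$.
\item[(b)] Given $\FF_n$, the law of $Z_{n+1}$ is $P_{Q_n}(Z_n,\cdot)$, where $P_q$ is an irreducible stochastic matrix that is Lipschitz in $q$.
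\item[(c)] Let $\zeta_{n+1}=M_{n+1}-E[M_{n+1}|\FF_n,Z_{n+1}]$. Then $E[\zeta_{n+1}^2|\FF_n]$ is bounded below by a positive constant.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\psi_z$ sends $[k_{min}-c,K+c]$ into $[k_{min},K]$, so the invariance follows from convexity, as in \cite{BC}. We have $F_z(q)=\sum_jp(j|z)E[G_z(q(j,\cdot)-\xi_0(j,\cdot))]$ with
\[
G_z(y)=\frac{\epsilon}{r-1}\sum_w\psi_z(y_w)+\Big(1-\epsilon-\frac{\epsilon}{r-1}\Big)\psi_z\big(\max_wy_w\big).
\]
This function is Lipschitz, and $\partial_wG_z(y)\ge\epsilon_0\psi_z'(y_w)$ almost everywhere, where $\epsilon_0=\min\{1-\epsilon,\epsilon/(r-1)\}$. Convolution with the noise density turns bounded functions into bounded Lipschitz functions. Hence $J$ is nonnegative, bounded and Lipschitz, and on $\SA$ its $(z,(j,w))$ entry is at least a positive constant times $p(j|z)$. The matrix with entries $p(j|z)$ is irreducible, which proves (a). The action probabilities are convolutions of the same kind and are at least $\epsilon_0$, which proves (b).

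For (c), condition on $\FF_n$ and $X_{n+1}$. Whatever the value of $\xi_n$, a given action has probability at least $\epsilon_0$. Therefore $E[\zeta_{n+1}^2|\FF_n]\ge\epsilon_0\min\operatorname{Var}\psi_z(x-\xi)$, where $\xi$ has density $\varphi$ and the minimum is over $z$ and $x\in[k_{min},K]$. The minimum is positive because $\psi_z$ is continuous and strictly increasing.
\end{proof}

As $q$ ranges over $\SA$, $P_q$ ranges over a compact set of irreducible matrices. Its stationary law $\pi_q$ is therefore Lipschitz in $q$, and we can fix $\delta\in(0,1/2)$ with $\pi_q(z)\ge2\delta$ for all $z$ and all $q\in\SA$.

For an equilibrium $e\in\SA$, let $\lambda^*(e)$ be the Perron--Frobenius eigenvalue of $J(e)$. The equilibrium is linearly unstable exactly when $\lambda^*(e)>1$. We write
\[
\EE=\{e\in\SA:\ h(e)=0,\ \lambda^*(e)\le1\}.
\]

\subsection{Positive linear systems}

Call the system $\dot y=B(t)y$ \emph{admissible} if
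\[
B(t)=\Lambda(t)(\bar J(t)-I)\ \text{ for all }t,\qquad\text{or}\qquad B(t)=(\bar J(t)-I)\Lambda(t)\ \text{ for all }t.
\]
Here $\Lambda(t)$ is diagonal with diagonal entries in $[\delta,1/\delta]$, $\bar J(t)$ lies in the convex hull of $J(\SA)$, and both are measurable. Call a vector \emph{unsigned} if it is neither $\gg0$ nor $\ll0$.

\begin{lemma}\label{lem:linear}
There are $C,\vartheta>0$, depending only on the model, such that the fundamental matrix $\Psi(t)$ of any admissible system has the following properties.
\begin{enumerate}
\item[(a)] $\Psi(t)\ge e^{-t/\delta}I$, and for $t\ge2$ every entry of $\Psi(t)$ is at least $\|\Psi(t)\|/C$.
\item[(b)] If $y(t)=\Psi(t)y(0)$ is unsigned, then $\|y(t)\|\le Ce^{-\vartheta t}\|\Psi(t)\|\,\|y(0)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B(t)\ge\delta J_0-I/\delta$, the transition matrix over an interval of length $s$ dominates $e^{-s/\delta}\exp(s\delta J_0)$. In particular, over a unit interval its entries lie between two positive constants. Splitting off the first and last unit intervals gives (a).

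Let $w(t)=\Psi(t)\one$. At integer times its components are comparable, with uniform constants. The vector of ratios $y_z(t)/w_z(t)$ evolves by multiplication by stochastic matrices, and between consecutive integers the entries of these matrices are bounded below. The difference between the largest and the smallest ratio is thus at most $Ce^{-\vartheta t}\|y(0)\|$. If $y(t)$ is unsigned, then zero lies between these two ratios, and (b) follows.
\end{proof}

\section{Asymptotics of the iterates}\label{sec:iterates}

\subsection{Local clocks and limit trajectories}

Put $t_n=\sum_{l=1}^na(l)$ and $\tau_n(z)=t_{\nu_n(z)}$, so that $\tau_n=\sum_{l<n}\Lambda_l\one$.

\begin{lemma}\label{lem:counts}
There are bounded martingale differences $D_{l+1}$, each a function of $(Q_l,Z_l,Z_{l+1})$, such that for $N\le n$,
\begin{equation}\label{poisson}
\nu_n-\nu_N=\sum_{l=N}^{n-1}\pi_{Q_l}+\sum_{l=N}^{n-1}D_{l+1}+O\Big(1+\sum_{l=N}^{n-1}\|\Lambda_l\|\Big),
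\end{equation}
with a constant depending only on the model. Almost surely, $\nu_n=\sum_{l<n}\pi_{Q_l}+o(n)$, and
\begin{equation}\label{clock}
\tau_n(z)=t_n+\beta\log\frac{\nu_n(z)}n+o(1),\qquad R_n:=\sum_{l\ge n}M_{l+1}\Lambda_l\one=o(n^{-1/4}).
\end{equation}
\end{lemma}
\begin{proof}
Let $g_q(z)$ be row $z$ of $(I-P_q+\one\pi_q^{\top})^{-1}$, which is bounded and Lipschitz on $\SA$. The unit vector in direction $z$ equals $\pi_q+g_q(z)-(P_qg_q)(z)$. Take $D_{l+1}=g_{Q_l}(Z_{l+1})-(P_{Q_l}g_{Q_l})(Z_l)$. The remaining terms $g_{Q_l}(Z_l)-g_{Q_l}(Z_{l+1})$ telescope, up to errors $O(\|Q_{l+1}-Q_l\|)$. This gives (\ref{poisson}).

Since $\sum_{l<n}\|\Lambda_l\|\le d\,t_n=O(\log n)$, the second claim follows from the strong law for martingales. In particular $\nu_n\ge\delta n\one$ for large $n$, and Condition \ref{cond:step} gives the first part of (\ref{clock}). It also gives $\|\Lambda_l\|=O(1/l)$. Hence the martingale $\sum_ll^{1/4}M_{l+1}\Lambda_l\one$ has finite quadratic variation and converges. Summation by parts yields the bound on $R_n$.
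\end{proof}

The term $\beta\log(\nu_n(z)/n)$ in (\ref{clock}) is what separates the algorithm from the o.d.e. The rest of this section is pathwise, on the event of probability one given by Lemma \ref{lem:counts}. Let $\bar Q(t)=Q_n$ for $t_n\le t<t_{n+1}$. A \emph{limit trajectory} is a locally uniform limit on $[0,\infty)$ of $\bar Q(t_{n_j}+\cdot)$ for some $n_j\to\infty$. Its values lie in $\Omega$.

\begin{lemma}\label{lem:limit}
Every sequence $n_j\to\infty$ has a subsequence that yields a limit trajectory. Every limit trajectory solves an equation
\begin{equation}\label{limitode}
\dot q=\Lambda(t)h(q),\qquad \delta I\le\Lambda(t)\le I/\delta,\qquad \Big\|\int_0^t(\Lambda(s)-I)\,ds\Big\|\le\beta\log(1/\delta)\quad\forall\,t\ge0,
\end{equation}
with $\Lambda(\cdot)$ diagonal and measurable. In particular, if $Q_n$ converges, its limit is an equilibrium.
\end{lemma}
\begin{proof}
Let $m\to\infty$ and $n\ge m$, with $t_n-t_m$ bounded. We claim that
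\[
\delta(t_n-t_m)-o(1)\le\tau_n(z)-\tau_m(z)\le(t_n-t_m)/\delta+o(1).
\]
For $\beta=0$ this follows from (\ref{clock}). For $\beta>0$ the ratio $x=n/m$ is bounded, $t_n-t_m=\beta\log x+o(1)$, and $\tau_n(z)-\tau_m(z)=\beta\log(\nu_n(z)/\nu_m(z))+o(1)$. The claim then follows from
\[
x^\delta-o(1)\le1+\delta(x-1)-o(1)\le\frac{\nu_n(z)}{\nu_m(z)}\le1+\frac{x-1}\delta\le x^{1/\delta}.
\]
Moreover, $Q_n-Q_m=\sum_{l=m}^{n-1}\Lambda_lh(Q_l)+o(1)$. By the Arzel\`a--Ascoli theorem, the shifted iterates and clock increments converge jointly along a subsequence to Lipschitz functions. Let $\Lambda$ be the derivative of the limiting clocks. The sums converge to $\int\Lambda h(q)$. The last bound in (\ref{limitode}) holds because $-\beta\log(1/\delta)-o(1)\le\tau_n(z)-t_n\le0$.
\end{proof}

\subsection{Barriers from monotonicity}

The next lemma says that certain increasing curves cannot be crossed repeatedly. It allows curves made of equilibria, which is why we shall need no analyticity.

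\begin{lemma}\label{lem:barrier}
Let $\gamma:[s_1,s_2]\to\R^d$, $s_1<s_2$, be continuously differentiable with $\gamma'\gg0$. Suppose that $h\circ\gamma\le0$ throughout, or that $h\circ\gamma\ge0$ throughout. Then $\Omega$ cannot contain both a point $\ll\gamma(s_1)$ and a point $\gg\gamma(s_2)$.
\end{lemma}
\begin{proof}
Suppose that $h\circ\gamma\le0$; the other case is symmetric. Put $Y_n=Q_n+R_n$. By (\ref{SAform}) and (\ref{clock}),
\[
Y_{n+1}=(I-\Lambda_n)Y_n+\Lambda_nF(Y_n)+O(n^{-5/4}).
\]
The map $y\mapsto(I-\Lambda_n)y+\Lambda_nF(y)$ preserves order and sends $\gamma(s)$ to a point $\le\gamma(s)$. So there is a $C$ such that, for large $n$,
\[
Y_n\le\gamma(s)\ \Longrightarrow\ Y_{n+1}\le\gamma(s+Cn^{-5/4}),
\]
provided that $s+Cn^{-5/4}\le s_2$. If a point of $\Omega$ is $\ll\gamma(s_1)$, then $Y_N\le\gamma(s_1)$ for arbitrarily large $N$. Choose such an $N$ with $C\sum_{n\ge N}n^{-5/4}<s_2-s_1$. Then $Y_n\le\gamma(s_2)$ for all $n\ge N$, so every point of $\Omega$ is $\le\gamma(s_2)$.
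\end{proof}

\begin{lemma}\label{lem:unsigned}
For every $x\in\Omega$, the vector $h(x)$ is unsigned. If $e\in\Omega$ is an equilibrium, then $x-e$ is unsigned as well.
\end{lemma}
\begin{proof}
Suppose $h(x)\ll0$. A limit trajectory starting at $x$ provides a point of $\Omega$ that is $\ll x$. This contradicts Lemma \ref{lem:barrier} for $\gamma(s)=x+s\one$, with $s_1<s_2<0$ close to zero. The case $h(x)\gg0$ is symmetric.

Now suppose $x\gg e$. Let $v\gg0$ and $\ell\gg0$ be right and left Perron--Frobenius eigenvectors of $J(e)$, with $\ell v=1$. We construct a curve with $\gamma(0)=e$ and $\gamma'(0)=v$ such that $h\circ\gamma$ has one weak sign on intervals $[s_1,s_2]\subset(0,\infty)$ arbitrarily close to zero. For these intervals $e\ll\gamma(s_1)$ and $\gamma(s_2)\ll x$, contradicting Lemma \ref{lem:barrier}.

If $\lambda^*(e)\ne1$, take $\gamma(s)=e+sv$, for which $h(\gamma(s))=s(\lambda^*(e)-1)v+o(s)$. If $\lambda^*(e)=1$, solve
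\[
h(\gamma)=gv,\qquad \ell(\gamma-e)=s
\]
for $(\gamma,g)\in\R^d\times\R$ near $(e,0)$. The implicit function theorem applies because the linearization $(y,g)\mapsto((J(e)-I)y-gv,\ \ell y)$ is injective. Indeed, on its kernel multiplication by $\ell$ gives $g=0$, and then simplicity of the eigenvalue gives $y=0$. The same computation gives $\gamma'(0)=v$. Since $g(s)$ is a continuous scalar function, every interval contains a subinterval on which it has one weak sign. The case $x\ll e$ is symmetric.
\end{proof}

\section{Convergence to equilibrium points}\label{sec:convergence}

\subsection{Neighborhoods of stable equilibria}

\begin{theorem}\label{thm:local}
There is an open set $V\supset\EE$, depending only on the model, such that $Q_n$ converges almost surely on the event $\{\Omega\cap V\ne\emptyset\}$.
\end{theorem}
\begin{proof}
Fix $e\in\EE$, with eigenvectors $v,\ell$ as above. Choose $\varrho>0$ so that on the ball of radius $\varrho$ around $e$,
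\[
(J(q)-I)v\le\tfrac12\delta\vartheta v,\qquad\ell(J(q)-I)\le\tfrac12\delta\vartheta\ell.
\]
An admissible system built from averages of these Jacobians satisfies $Bv\le\vartheta v/2$ or $\ell B\le\vartheta\ell/2$, according to its type. In both cases $\|\Psi(t)\|=O(e^{\vartheta t/2})$. By Lemma \ref{lem:linear}(b), there is a $C_e\ge1$ such that its unsigned solutions satisfy
\begin{equation}\label{decay}
\|y(t)\|\le C_ee^{-\vartheta t/2}\|y(0)\|.
\end{equation}
Let $V_e=\{x:\|x-e\|+2C_e\|h(x)\|/(\delta\vartheta)<\varrho/2\}$, and let $V$ be the union of the sets $V_e$.

Suppose $x\in\Omega\cap V_e$, and let $q(\cdot)$ be a limit trajectory starting at $x$. Then $y=h(q)$ solves $\dot y=(J(q)-I)\Lambda y$, and it is unsigned by Lemma \ref{lem:unsigned}. So (\ref{decay}) holds while $q$ is in the ball. Since $\|\dot q\|\le\|y\|/\delta$, the trajectory stays within $\varrho/2$ of $e$ and converges to an equilibrium $e'\in\Omega$.

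Next let $q(\cdot)$ be any limit trajectory with $\|q(0)-e'\|\le\rho<\varrho/(2C_e)$. Then $y=q-e'$ solves $\dot y=\Lambda(\bar J-I)y$, where $\bar J$ is the average of $J$ over the segment from $e'$ to $q$. It too is unsigned, so it obeys (\ref{decay}) for all $t$. Choose $T$ with $C_ee^{-\vartheta T/2}\le1/2$, and let $m'$ be the first index with $t_{m'}\ge t_m+T$. For all large $m$,
\[
\|Q_m-e'\|\le\rho\ \Longrightarrow\ \|Q_{m'}-e'\|\le\rho\ \text{ and }\ \max_{m\le n\le m'}\|Q_n-e'\|\le2C_e\rho,
\]
since infinitely many exceptions would give a limit trajectory violating (\ref{decay}). As $e'\in\Omega$, we may iterate this implication to get $\limsup_n\|Q_n-e'\|\le2C_e\rho$. Now let $\rho\downarrow0$.
\end{proof}

\subsection{Regions of expansion}

\begin{definition}
Let $T\ge1$. A Borel set $W\subset\SA$ is \emph{$T$-expanding} if every entry of $D\Phi_t(x)$ is at least $8$ for all $x\in W$ and $t\in[T,3T]$.
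\end{definition}

\begin{lemma}\label{lem:expanding}
There are $T\ge1$, $\beta_1>0$ and a $T$-expanding set $W$, depending only on the model, with the following property. If $\beta\le\beta_1$, then almost surely on $\{\Omega\cap V=\emptyset\}$ we have $Q_n\in W$ for all large $n$.
\end{lemma}
\begin{proof}
The set $\Gamma=\{x\in\SA:\Phi_t(x)\notin V\ \forall\,t\ge0\}$ is compact and forward invariant. We first show that $\sup_t\|D\Phi_t(x)\|=\infty$ for $x\in\Gamma$. Suppose not, and consider $h(\Phi_t(x))=D\Phi_t(x)h(x)$. If this vector is always unsigned, it decays exponentially by Lemma \ref{lem:linear}(b). Otherwise it has one strict sign from some time on. In either case $\Phi_t(x)$ converges to an equilibrium $e\in\Gamma$, and $\lambda^*(e)>1$ because $e\notin V$. The corresponding eigenvector satisfies $Dh(\Phi_t(x))v\ge\frac12(\lambda^*(e)-1)v$ for large $t$. So $D\Phi_t(x)$ grows exponentially, a contradiction.

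By Lemma \ref{lem:linear}(a) and compactness, there is a $t_*$ such that each $x\in\Gamma$ satisfies $D\Phi_t(x)\one\ge2\one$ for some $t\in[2,t_*]$. Concatenating such intervals shows that $\|D\Phi_t(x)\|\to\infty$ uniformly on $\Gamma$, and hence so does every entry. For some $T\ge1$, therefore, $\Gamma$ is contained in the relatively open set
\[
W=\{x\in\SA:\text{ all entries of }D\Phi_t(x)\text{ exceed }8\text{ for all }t\in[T,3T]\}.
\]

For small $\beta$, every solution of (\ref{limitode}) that stays in $\SA\setminus V$ starts in $W$. Otherwise, take a sequence of exceptions with $\beta\to0$. The matrices $\Lambda(\cdot)$ converge weakly to $I$, so a subsequence of the solutions converges to a solution of $\dot q=h(q)$. This solution starts in $\Gamma\setminus W$, which is empty. By Lemma \ref{lem:limit}, $\Omega\cap V=\emptyset$ thus implies $\Omega\subset W$, and the claim follows.
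\end{proof}

The following theorem is the main probabilistic step. Write $h_W=\sup_{x\in W}\|h(x)\|$.

\begin{theorem}\label{thm:escape}
For every $T\ge1$ there is a $\kappa(T)>0$, depending only on $T$ and the model, such that the following holds. If $W$ is $T$-expanding, $\beta\le T$ and $\beta(\diam W+h_W)\le\kappa(T)$, then
\[
P(Q_n\in W\text{ for all large }n)=0.
\]
\end{theorem}
\begin{proof}
A number $\eta\in(0,1)$, depending only on $T$ and the model, will be fixed in Step 4. Constants denoted by $C$ depend only on $T$ and the model, and not on $\eta$. A \emph{window} is a pair $m\le n$ with $t_n-t_m\le3T$. Suppose that the probability in the statement is positive.

\medskip\noindent\emph{Step 1: A set of regular paths.}
If $Q_n$ is eventually in $W$, Lemma \ref{lem:counts} gives $\|\nu_n/n-\nu_m/m\|\le C\diam W+o(1)$ as $m,n\to\infty$. Take $\kappa(T)\le\eta$ to be a small enough multiple of $\eta$, and fix a pair $z_0$. By Lemma \ref{lem:counts}, there are an $N_0$ with $a(N_0)\le\eta$ and an interval $I_0$ of length $\eta$ such that the following event $\BB$ has positive probability: for all windows with $m\ge N_0$,
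\begin{gather}
Q_m\in W,\qquad\nu_m\ge\delta m\one,\qquad\nu_{2m}-\nu_m\ge\delta m\one,\label{B1}\\
\|\tau_n-\tau_m-(t_n-t_m)\one\|\le\eta,\qquad\Big\|\sum_{l=m}^{n-1}M_{l+1}\Lambda_l\Big\|\le\eta,\label{B2}
\end{gather}
and moreover $\liminf_nQ_n(z_0)\in I_0$. We shall find two paths in $\BB$ whose lower limits differ by more than $\eta$.

Consider such a window on $\BB$, and put $t=t_n-t_m$. For a Lipschitz function $f:[0,3T]\to\R^d$, summation by parts and (\ref{B2}) give $\sum_{l=m}^{n-1}\Lambda_lf(t_l-t_m)=\int_0^tf+O(\eta)$. Apply this to the time derivatives of $\Phi_s(Q_m)$ and $D\Phi_s(Q_m)$. Since $\sum_{l=m}^{n-1}\|\Lambda_l\|\le C$, the discrete Gronwall inequality yields
\begin{gather}
\|Q_n-\Phi_t(Q_m)\|\le C\eta,\label{track}\\
\big\|(I+\Lambda_{n-1}B_{n-1})\cdots(I+\Lambda_mB_m)-D\Phi_t(Q_m)\big\|\le C\Big(\eta+\max_{m\le l<n}\|B_l-Dh(Q_l)\|\Big)\label{trackD}
\end{gather}
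for any matrices $B_l$ in the convex hull of $Dh(\SA)$.

\medskip\noindent\emph{Step 2: Two continuations of one history.}
Put $\bar a_l=a(\lceil\delta l\rceil)$, so that $\|\Lambda_l\|\le\bar a_l$ on $\BB$ for $l\ge N_0$. There are arbitrarily large $N$ with
\begin{equation}\label{scale}
\sum_{l\ge N}\bar a_l^2\le C\sigma^2,\qquad\text{where }\sigma:=\sqrt N\,a(2N).
\end{equation}
To see this, given $m$, let $n$ maximize $la(l)\min\{l/m,m/l\}^{1/4}$ over $l\ge1$. Then $la(l)\le na(n)\max\{l/n,n/l\}^{1/4}$ for all $l$. With $N=\lfloor n/2\rfloor$, this gives $\bar a_l\le Ca(2N)(N/l)^{3/4}$ for $l\ge N$, and hence (\ref{scale}). The maximizers are unbounded as $m\to\infty$, since otherwise $a(m)=O(m^{-5/4})$, contrary to Condition \ref{cond:step}.

From now on $N$ satisfies (\ref{scale}) and is as large as needed, given $\eta$ and the stepsizes. By L\'evy's zero-one law we can fix a history up to time $N$ given which $P(\BB^c)$ is as small as we wish. Continue this history in two independent ways. The first copy has the true law. The second, marked by primes, has density
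\[
\prod_{l=N}^{2N-1}\Big(1+\frac{\zeta_{l+1}}{\eta\sqrt N}\Big)
\]
with respect to the true law. This density is positive for large $N$, has mean one, and has second moment at most $e^{C/\eta^2}$. By the Cauchy--Schwarz inequality, we may assume that each copy belongs to $\BB$ with probability at least $7/8$.

Since $E[\zeta_{l+1}|\FF_l,Z_{l+1}]=0$, the change of measure does not alter the conditional law of $Z_{l+1}$. Hence the $D'_{l+1}$ are still martingale differences. On the other hand, Lemma \ref{lem:basic}(c) shows that the conditional mean $b_l$ of $M'_{l+1}$ satisfies
\begin{equation}\label{push}
\frac1{C\eta\sqrt N}\le b_l\le\frac C{\eta\sqrt N}\quad(N\le l<2N),\qquad b_l=0\quad(l\ge2N).
\end{equation}

We use the maximal inequality $P(\sup_nc_n|\sum_{l\le n}\chi_l|\ge x)\le x^{-2}\sum_lc_l^2E\chi_l^2$, valid for martingale differences $\chi_l$ and nonincreasing weights $c_l>0$ \cite{Chow}. Truncate the entries of $\Lambda_l$ and $\Lambda_l'$ at $\bar a_l$, which changes nothing on $\BB$. By (\ref{scale}), with probability at least $1/2$ the four quantities
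\begin{equation}\label{noise}
\Big\|\sum_{l=N}^{n-1}M_{l+1}\Lambda_l\Big\|,\quad\Big\|\sum_{l=N}^{n-1}(M'_{l+1}-b_l)\Lambda'_l\Big\|,\quad\bar a_n\Big\|\sum_{l=N}^{n-1}D_{l+1}\Big\|,\quad\bar a_n\Big\|\sum_{l=N}^{n-1}D'_{l+1}\Big\|
\end{equation}
are at most $C\sigma$ for all $n\ge N$. So there is a pair of paths, both in $\BB$, for which these bounds hold. Fix such a pair. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 3: The difference of the two paths.}
Put $\Delta_n=Q_n'-Q_n$ and $\bar\Delta_n=\max_{N\le l\le n}\|\Delta_l\|$. Then $\Delta_N=0$ and
\begin{equation}\label{difference}
\Delta_{l+1}=(I+\Lambda_l'B_l)\Delta_l+(\Lambda_l'-\Lambda_l)h(Q_l)+(M'_{l+1}\Lambda_l'-M_{l+1}\Lambda_l)\one,
\end{equation}
where $B_l=\int_0^1Dh(Q_l+s\Delta_l)\,ds$. The middle term is the feedback through the clocks. It has no definite sign, so we must show that it is small.

Let $\beta_N=\sup_{l\ge\delta N}la(l)$. Subtract the two instances of (\ref{poisson}). By (\ref{scale}), their remainders multiplied by $\bar a_n$ are at most $C\bar a_n(1+\sigma\sqrt n)\le C\sigma$. Using (\ref{noise}) and the Lipschitz property of $\pi_q$, we obtain
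\begin{equation}\label{clockdiff}
\|\tau_n'-\tau_n\|\le\bar a_n\|\nu_n'-\nu_n\|\le C(\beta_N\bar\Delta_n+\sigma).
\end{equation}
Let $Y_l=Q_l-\sum_{j=N}^{l-1}M_{j+1}\Lambda_j\one$. Then $\|Y_l-Q_l\|\le C\sigma$ and $\|Y_{l+1}-Y_l\|\le h_W\|\Lambda_l\|$. On a window with $m\ge N$, the supremum and the total variation of $h(Y_l)$ are therefore at most $C(h_W+\sigma)$. Replace $h(Q_l)$ by $h(Y_l)$ and sum by parts using (\ref{clockdiff}). This gives
\[
\Big\|\sum_{l=m}^{n-1}(\Lambda'_l-\Lambda_l)h(Q_l)\Big\|\le C\sigma+C(h_W+\sigma)(\beta_N\bar\Delta_n+\sigma)\le C(\eta\bar\Delta_n+\sigma),
\]
because $\beta h_W\le\eta$, while $\beta_N\to\beta$ and $\sigma\to0$ as $N\to\infty$.

Write $\Psi_{n,m}=(I+\Lambda'_{n-1}B_{n-1})\cdots(I+\Lambda'_mB_m)$. Summing (\ref{difference}) and applying Gronwall's inequality, we get on every such window
\begin{equation}\label{key}
\Big\|\Delta_n-\Psi_{n,m}\Delta_m-\sum_{l=m}^{n-1}b_l\Psi_{n,l+1}\Lambda_l'\one\Big\|\le C_0(\eta\bar\Delta_n+\sigma).
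\end{equation}
Here $C_0\ge1$ depends only on $T$ and the model. Enlarge it so that it serves in (\ref{track}) and (\ref{trackD}), bounds $\|\Psi_{n,m}\|$ on windows, and is a Lipschitz constant of $D\Phi_t$ on $\SA$ for $t\le3T$.

The pair $(N,2N)$ is a window, since $\beta\le T$. On it, $\Psi_{2N,l+1}\ge\prod_{j=N}^{2N-1}(I-\Lambda'_j)\ge I/C$. Also, by (\ref{B1}), each component is updated at least $\delta N$ times with stepsize at least $a(2N)$. In view of (\ref{push}) and (\ref{scale}), we may enlarge $C_0$ once more so that, for $m=N$, the sum in (\ref{key}) has norm at most $C_0\sigma/\eta$ when $n\le2N$, and is at least $\sigma\one/(C_0\eta)$ when $n=2N$.

\medskip\noindent\emph{Step 4: The paths separate and stay apart.}
Set $\eta=1/(128C_0^6)$ and $C_1=8C_0^2$. With $m=N$, (\ref{key}) gives first $\bar\Delta_{2N}\le4C_0\sigma/\eta$ and then $\Delta_{2N}\ge\sigma\one/(2C_0\eta)$. Hence
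\begin{equation}\label{cone}
\Delta_m\ge(\bar\Delta_m/C_1)\one\gg0
\end{equation}
holds for $m=2N$. For $m\ge2N$, the sum in (\ref{key}) vanishes and the right side is at most $3C_0^2\eta\bar\Delta_n$.

Suppose (\ref{cone}) holds for some $m\ge2N$ with $\|\Delta_m\|\le1/(C_0C_1)$. Let $n$ be the first index with $t_n\ge t_m+T$. By (\ref{key}),
\[
\bar\Delta_n\le\max\{\bar\Delta_m,\,2C_0\|\Delta_m\|\}\le C_1\|\Delta_m\|\le1/C_0.
\]
Apply (\ref{trackD}) to the second path, with $C_0$ taken large enough to absorb the Lipschitz constant of $Dh$. Since $Q_m'\in W$, every entry of $\Psi_{n,m}$ is at least $8-C_0(\eta+\bar\Delta_n)\ge4$. Therefore
\[
\Delta_n\ge(4-3C_0^2C_1\eta)\|\Delta_m\|\one\ge3\|\Delta_m\|\one.
\]
So (\ref{cone}) holds at $n$, and the norm has at least tripled. After finitely many repetitions we reach an $m$ that satisfies (\ref{cone}) and $\|\Delta_m\|>1/(C_0C_1)$. Then $\Delta_m\ge\rho\one$, where $\rho=1/(C_0C_1^2)=2C_0\eta$.

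This last inequality persists. Indeed, if $\Delta_m\ge\rho\one$ and $t=t_n-t_m\in[T,3T]$, then (\ref{track}) and monotonicity of the flow give
\[
\Delta_n\ge\Phi_t(Q_m+\rho\one)-\Phi_t(Q_m)-2C_0\eta\one\ge(8-C_0\rho)\rho\one-\rho\one\ge\rho\one.
\]
Every large $n$ can be reached through a chain of such windows. Thus $\liminf Q_n'(z_0)\ge\liminf Q_n(z_0)+\rho$. Both lower limits lie in $I_0$, whose length is $\eta<\rho$. This is a contradiction.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{thm:main}
Assume Conditions \ref{cond:model} and \ref{cond:step}, and let $Z_0$ and $Q_0\in\SA$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a $\beta_0>0$, depending only on the model, such that for $\beta\le\beta_0$ the iterates (\ref{QL}) converge almost surely to a random point of $\EE$. In particular, this holds for every model if $na(n)\to0$.
\item[(b)] For every $\beta$, almost surely either $Q_n$ converges to a point of $\EE$, or it does not converge and has no limit point in the neighborhood $V$ of $\EE$.
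\end{enumerate}
\end{theorem}
\begin{proof}
Let $e$ be an equilibrium with $\lambda^*(e)>1$. By Lemma \ref{lem:linear}(a), all entries of $D\Phi_t(e)=\exp(t(J(e)-I))$ tend to infinity. So for some $T_e\ge\max\{1,\beta\}$, every small enough neighborhood $W$ of $e$ in $\SA$ is $T_e$-expanding. As $W$ shrinks, $\diam W+h_W\to0$, so Theorem \ref{thm:escape} applies whatever the value of $\beta$. Countably many such neighborhoods cover the linearly unstable equilibria. Hence $Q_n$ converges to one of these equilibria with probability zero. Together with Lemma \ref{lem:limit} and Theorem \ref{thm:local}, this proves (b).

For (a), take $T$, $\beta_1$ and $W$ from Lemma \ref{lem:expanding}, and put
\[
\beta_0=\min\{1,\ \beta_1,\ \kappa(T)/(\diam\SA+h_{\SA})\}.
\]
For $\beta\le\beta_0$, that lemma and Theorem \ref{thm:escape} give $P(\Omega\cap V=\emptyset)=0$. So the second alternative in (b) has probability zero.
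\end{proof}

\begin{corollary}
Fix all data of the model except the rewards, with $u$ given on $\R$. For Lebesgue almost every reward vector satisfying Condition \ref{cond:model}, the limit in Theorem \ref{thm:main} is an exponentially stable equilibrium of the o.d.e.
\end{corollary}
\begin{proof}
The map $q\mapsto h(q)-k$ does not depend on $k$. By Sard's theorem, $-k$ is a regular value of it for almost every $k$. Then $J(e)-I$ is invertible at every equilibrium, so $\lambda^*(e)<1$ on $\EE$.
\end{proof}

\section{An oscillating example}\label{sec:example}

We now show that $\beta_0$ cannot be chosen independently of the model. In the example, a stretch of low Q-values travels around a ring. Values fall to the reference point slightly faster than they rise to it, so the stretch tends to lengthen. An action that has been out of favor for long, however, has a small visit count and hence a large stepsize. Its value recovers quickly, and this keeps the length of the stretch bounded. The mechanism resembles that of a pulse in a ring of excitable tissue \cite{CGK}.

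\subsection{The model}

\begin{theorem}\label{thm:example}
Let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$, and let the stepsizes satisfy Condition \ref{cond:step} with $\beta>0$. There is a model satisfying Condition \ref{cond:model}, with two actions and a logistic map $u$, and an initial condition for which
\[
P\big(\limsup_n\|h(Q_n)\|\ge1/2\big)>0.
\]
\end{theorem}

We begin with the constants. Put
\[
y_*=1-\epsilon-(1-2\epsilon)e^{-1/(2\beta)}>\epsilon,\qquad G=\beta\log(y_*/\epsilon)>0.
\]
For $\theta\in(1/2,1)$, let $T_-=-\log\theta$ and $T_+=-\log(1-\theta)$. Then $T_-<T_+$, and both tend to $\log2$ as $\theta\downarrow1/2$. So we can fix $\theta$ and $\varsigma\in(0,0.1)$ with
\begin{equation}\label{constants}
\max\{0.6,\ T_+-G\}+3\varsigma<T_-<T_+-3\varsigma.
\end{equation}
Fix $g\ge2$ with $1-e^{-g}>e^{-\varsigma}$, and put $b=e^{-g}/4$ and $T_{max}=T_+/\epsilon+1$. The remaining parameters are chosen in the following order: $H\ge g+1$ large and $w>0$ small; an integer $L\ge4H+4T_{max}+8$; $\eta>0$ small; and $N_1$ large.

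The states are $i$ and $i^*$ for $i\in\mathbb Z/L\mathbb Z$. We call the unstarred states \emph{sites}. With $k_0=5/\alpha$, the transitions and rewards are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Pair & Next state & Reward\\
\hline
$(i,1)$ & $i-1$ or $i^*$, with probability $1/2$ each & $k_0$\\
$(i,2)$ & $i^*$ & $k_0+b$\\
$(i^*,1),\ (i^*,2)$ & $i-1$ & $k_0-4$\\
\hline
\end{tabular}
\end{center}
Let $c=\eta$. Let $\alpha u$ be a logistic function with midpoint $k_0+\theta$ and range $(0,2/(1-\epsilon))$. Take it so steep that it is within $\eta$ of its limiting values at distance at least $\eta$ from the midpoint. Since $\alpha u<4$ and $K\ge k_0+4$, Condition \ref{cond:model} holds. Start from $Z_0=(L-1,1)$, with $Q_0(i,1)=k_0+1$ at every site and $Q_0=k$ on the other pairs.

By induction, at all times $Q(i^*,\cdot)\le k_0$, $Q(i,2)-k_0\in[b,b+\eta]$, and $x_i:=Q(i,1)-k_0\in[0,4]$. The chain visits the sites $L-1,\dots,0$ in this order, once in each \emph{round}. We assign to round $N$ the time $s=\beta\log N$, and extend quantities indexed by rounds as step functions of $s$. Let $y_i$ be the fraction of rounds so far in which action $1$ was taken at $i$. Just before the action at $i$ is drawn, let $\pi_i$ be the conditional probability of action $1$, and let $f_i=F_{(i,1)}(Q)-k_0\in[0,1+\eta]$. We call $f_i$ the \emph{input} of site $i$.

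Put $s_{in}=\beta\log N_1$, $s^-_{-1}=s_{in}+H$ and $s^+_{-1}=s^-_{-1}+g+1$. We condition on the following event. In the first $N_1$ rounds there is no exploration and no visit to a starred state. In each round with time in $[s^-_{-1},s^+_{-1}]$, the agent explores at site $L-1$; we say that this site is then \emph{forced}. This event prescribes finitely many independent coin tosses, so it has positive probability. On it, $x_i\ge1$ and $y_i=1$ at time $s_{in}$.

After $s_{in}$, at a site that is not being forced, $\pi_i\in[\epsilon,1-\epsilon]$. More precisely, $\pi_i=1-\epsilon$ if $x_i>b+3\eta$, and $\pi_i=\epsilon$ if $x_i<b-3\eta$.

\begin{lemma}\label{lem:ring}
For large $N_1$, the following holds with conditional probability at least $1/2$. On every interval of length $2L$ in $[s_{in},\infty)$, each pair $(x_i,y_i)$ is within $\eta$ of the solution, with the same initial value, of
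\begin{equation}\label{ringode}
\beta\dot y=\pi_i(s)-y,\qquad\dot x=\frac{\pi_i(s)}y\big(f_i(s)-x\big).
\end{equation}
\end{lemma}
\begin{proof}
Up to round $N$, the number of uses of $(i,1)$ is $N_1$, plus the sum of the $\pi_i$ over the later rounds, plus a martingale with bounded increments. With probability tending to one as $N_1\to\infty$, these martingales are bounded by $N^{3/4}$ for all $N\ge N_1$. This gives the first equation with a uniformly vanishing error. It also gives $y_i\ge\frac12\epsilon e^{-(g+1)/\beta}$.

The stepsize available to $(i,1)$ in round $N$ is then $(\beta+o(1))/(Ny_i)$. The increment of $x_i$ is this stepsize times the sum of $\pi_i(f_i-x_i)$ and a bounded martingale difference. Stop the resulting martingale if the lower bound on $y_i$ fails. Its variance is $O(1/N_1)$, so its supremum tends to zero in probability. Since a round lasts $(\beta+o(1))/N$ units of time, Gronwall's inequality completes the proof.
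\end{proof}

\subsection{Propagation around the ring}

We work on the event of Lemma \ref{lem:ring}. Call site $i$ \emph{high} if $x_i\ge\theta+3\eta$ and \emph{low} if $x_i\le\theta-3\eta$. Call its input \emph{high} if $f_i\ge1-\eta$ and \emph{low} if $f_i\le\eta$. For large $N_1$ a single update changes $x_i$ by less than $\eta$. If site $i$ is low, the input of site $i+1$ is therefore low. If site $i$ is high and not forced, that input is at least $\frac12(1-\epsilon)(2/(1-\epsilon)-\eta)$, so it is high. While site $L-1$ is forced, it uses the action with the smaller perturbed value, so the input of site $0$ is low.

In the next two proofs we compute with the solution of (\ref{ringode}) started at time $s^--H$. The symbol $o(1)$ denotes errors that can be made uniformly small by taking $H$ large and $w,\eta$ small. The local time elapsed between $s$ and $s'$ is
\begin{equation}\label{localtime}
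\tau(s,s'):=\int_s^{s'}\frac{\pi}{y}=s'-s+\beta\log\frac{y(s')}{y(s)}.
\end{equation}
Up to an error $\eta$, a low input multiplies $x$ by $e^{-\tau}$, and a high input multiplies $1-x$ by $e^{-\tau}$.

\begin{lemma}\label{lem:fall}
Suppose a site is not forced after time $s^--H\ge s_{in}$. Suppose its input is high on $[s^--H,s^--w]$ and low on $[s^-+w,s^-+g]$. Then there is an $\hat s^-$ with $|\hat s^--s^--T_-|\le\varsigma$ such that the site is high on $[s^--w,\hat s^--w]$ and low on $[\hat s^-+w,\hat s^-+g]$. Moreover, $x-f\ge1/2$ at time $s^-+w$.
\end{lemma}
\begin{proof}
The rate $\pi/y$ is at least $\epsilon$. So during the high input, $x$ exceeds $2b$ after a time bounded independently of $H$, and from then on $\pi=1-\epsilon$. Hence $(x,y)=(1,1-\epsilon)+o(1)$ at time $s^--w$. Afterwards $\epsilon\le y\le1-\epsilon+o(1)$, and the rate lies in $[\epsilon,1/\epsilon]$. In particular $x(s^-+w)=1+o(1)$, which gives the last claim.

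As long as $x\ge2b$, we have $y=1-\epsilon+o(1)$. Since $e^{-g}=4b$, it follows that $x(s)=e^{-(s-s^-)}+o(1)$ on $[s^-,s^-+g]$. Let $\hat s^-=s^-+T_-+o(1)$ be the time at which $x$ crosses $\theta$. Near $\theta$ the speed of $x$ is bounded away from zero. If $\eta$ is small relative to $w$, the site is therefore high on $[s^--w,\hat s^--w]$ and low on $[\hat s^-+w,s^-+g]$.

For $s\in[s^-+g,\hat s^-+g]$, (\ref{localtime}) and the upper bound on $y$ give $\tau(s^-+g,s)\le T_-+o(1)$. Whatever the input, we then have
\[
1-x(s)\ge(1-e^{-g})e^{-T_-}-o(1)\ge e^{-T_--2\varsigma}.
\]
By (\ref{constants}), this exceeds $1-\theta=e^{-T_+}$ by a fixed amount. So the site stays low.
\end{proof}

\begin{lemma}\label{lem:rise}
In the situation of Lemma \ref{lem:fall}, suppose also that the input is low on $[s^-+w,s^+-w]$ and high on $[s^++w,s^*]$, where
\[
0<s^+-s^-\le H+T_{max},\qquad s^++T_{max}+1\le s^*\le s^-+L.
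\]
Then there is an $\hat s^+$ with $0<\hat s^+-\hat s^-\le H+T_{max}$ such that the site is low on $[\hat s^-+w,\hat s^+-w]$ and high on $[\hat s^++w,s^*]$.
\end{lemma}
\begin{proof}
An input cannot be both high and low, so $s^++w>s^-+g$. The site stays low up to $s^++w$, and $x(s^++w)\le e^{-g}+o(1)$. Then $x$ rises, and it crosses $\theta$ at a time $\hat s^+$ with $\tau(s^+,\hat s^+)\le T_++o(1)$. Thus $\hat s^+-s^+\le T_{max}$. The speed near $\theta$ is again bounded away from zero, which gives the low and high intervals. If $s^+-s^-\le H$, the bound on $\hat s^+-\hat s^-$ follows as well.

Suppose $s^+-s^->H$. During the low input, $x$ falls below $b/2$ after a time bounded independently of $H$, and from then on $\pi=\epsilon$. So $y(s^+)=\epsilon+o(1)$, and (\ref{localtime}) gives $\tau(s^+,s)\ge s-s^+-o(1)$. Since $1-e^{-0.1}>e^{-g}=4b$, we have $x>2b$ and $\pi=1-\epsilon$ on $[s^++0.1,s^*]$. Consequently $y\ge y_*$ on $[s^++0.6,s^*]$, and there $\tau(s^+,s)\ge s-s^++G-o(1)$. By (\ref{constants}),
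\[
\hat s^+-s^+\le\max\{0.6,\ T_+-G\}+o(1)<T_--\varsigma\le\hat s^--s^-.
\]
Hence $\hat s^+-\hat s^-\le s^+-s^-\le H+T_{max}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
We construct times $s_j^-$ and $s_j^+$, $j\ge-1$, with $1/2\le s^-_{j+1}-s^-_j\le1$ and $0<s_j^+-s_j^-\le H+T_{max}$, such that the input of site $j+1$ (mod $L$) is
\begin{enumerate}
\item[$(\mathrm F_j)$] high on $[s_j^--H,s_j^--w]$ and low on $[s_j^-+w,s_j^-+g]$;
\item[$(\mathrm R_j)$] low on $[s_j^-+w,s_j^+-w]$ and high on $[s_j^++w,s^-_{j+L}-w]$.
\end{enumerate}
By the choice of $L$, these bounds imply
\begin{equation}\label{room}
s^-_{j+L}-s_j^+\ge L/2-H-T_{max}\ge H+T_{max}+4.
\end{equation}

Consider the first lap. Each site starts with $x\ge1$, so it remains high for as long as its input has been high since $s_{in}$. Before $s^-_{-1}$, no site can therefore be the first to stop being high. The forcing then gives $(\mathrm F_{-1})$. Apply Lemma \ref{lem:fall} to the sites $j=0,\dots,L-1$ in turn, with $s^-=s^-_{j-1}$, and put $s_j^-=\hat s^-$. This is allowed for site $L-1$ because $s^-_{L-2}-H>s^+_{-1}$. Site $j$ is high on all of $[s_{in},s_j^--w]$. We obtain $(\mathrm F_0),\dots,(\mathrm F_{L-1})$ and $(\mathrm R_{-1})$.

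Now let $j\ge0$, and suppose that $(\mathrm F_{j-1})$, $(\mathrm R_{j-1})$ and $(\mathrm F_{j-1+L})$ hold. Lemma \ref{lem:rise}, applied to site $j$ with $s^\pm=s^\pm_{j-1}$ and $s^*=s^-_{j-1+L}-w$, defines $s_j^+$. Lemma \ref{lem:fall}, applied to the same site with $s^-=s^-_{j-1+L}$, defines $s^-_{j+L}$. Their conclusions and (\ref{room}) give $(\mathrm R_j)$ and $(\mathrm F_{j+L})$. So the construction continues indefinitely.

At each of the times $s_j^-+w\to\infty$, some site has $h_{(i,1)}(Q)=f_i-x_i\le-1/2$ by Lemma \ref{lem:fall}. This happens on an event of positive probability, as required.
\end{proof}

\begin{theorem}
A stepsize sequence satisfying Condition \ref{cond:step} makes (\ref{QL}) converge almost surely, for every model and every initial condition, if and only if $na(n)\to0$.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:example}, recalling from Lemma \ref{lem:limit} that a limit of the iterates is almost surely an equilibrium.
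\end{proof}

\section{Alternative formulation}\label{sec:alt}

The second scheme of \cite{BC} distorts the current reward together with the future return. It is (\ref{QL}) with $\psi_z(x)=u(k(z)+\alpha x)$, where $u:[0,K+\alpha c]\to[0,K]$ is continuously differentiable with $u'>0$.

\subsection{Convergence of the scheme}

\begin{theorem}
Theorem \ref{thm:main} holds for this scheme, with $\SA=[0,K]^d$.
\end{theorem}
\begin{proof}
The map $\psi_z$ is continuously differentiable with positive derivative, and it sends $[-c,K+c]$ into $[0,K]$. So the proof of Lemma \ref{lem:basic} applies with $[0,K]$ in place of $[k_{min},K]$. The proof of Theorem \ref{thm:main} uses the scheme only through (\ref{SAform}) and that lemma.
\end{proof}

\section{Conclusions}

We have shown that prospect-theoretic Q-learning converges almost surely to a single equilibrium that is not linearly unstable, however steep the valuation map, provided that $\lim na(n)$ is small enough. A zero limit works for every model, and no positive limit does. The obstruction is the feedback from the Q-values to the local clocks, which the o.d.e.\ does not see.

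Two questions remain open. Our threshold $\beta_0$ comes from a compactness argument, and an explicit bound in terms of the model would be useful. Stepsizes with $na(n)\to\infty$, such as $n^{-3/4}$, are covered by neither of our theorems.

\end{document}
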